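# Exact Multicategory Discrimination via Fixed Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k$ classes in $R^n$ are the inverse images of $k$ fixed disjoint open sets in $R^m$ under an unknown affine map. We ask how many features, chosen before the labels are seen, are needed for a maximum of $k$ affine functions to separate every finite sample exactly. The answer is governed by a polynomial degree $d$ that depends only on the fixed sets. When $d$ is finite, at least a constant times $(n/\log n)^d$ features are needed, however they are constructed. The $O(n^d)$ monomials of degree at most $d$ suffice for all samples that avoid an algebraic hypersurface. When $d$ is infinite, the number of features must be exponential in $n$. The second case already occurs for three pairwise linearly separable classes. Thus no fixed feature map of subexponential dimension lets a single multicategory linear program separate all the triples of sets that three two-category linear programs separate in the original space.

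## 1 Introduction

We consider finite sets $\mathcal A^1,\dots,\mathcal A^k$ in $R^n$. They are *piecewise-linear separable* if there are $k$ affine functions such that the $i$th is strictly the largest on $\mathcal A^i$. Bennett and Mangasarian [2] found such functions, when they exist, by one linear program. They also placed this kind of separability strictly between two others. It is weaker than Smith's requirement [14] that each set be linearly separable from the rest. By their "whirlwind" example of three sets, it is stronger than pairwise linear separability.

The usual remedy for inseparable data is to map each point $x$ to a vector $\Phi(x)\in R^D$ of nonlinear features and to solve the same program there [10, 3]. Our objective is to find how large $D$ must be, and whether any features do better than monomials. We allow $\Phi$ to be arbitrary. It may be discontinuous and may depend on the unlabeled sample. It may not depend on the labels.

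We treat every problem in which the label of $x$ tells which of $k$ fixed disjoint open sets in $R^m$ contains $Wx+b$, with $W$ and $b$ unknown. To these sets we attach a degree $d$, defined through polynomials in $m$ variables. We show that the number $D(n)$ of features needed for exact separation of all finite samples satisfies, for large $n$,

$$D(n)\ge c\,(n/\log n)^d\quad\text{if } d<\infty,\qquad\qquad D(n)\ge \exp(cn)\quad\text{if } d=\infty. \tag{1}$$

Monomials match the first bound up to the logarithmic factor, once an algebraic hypersurface is deleted from the classes. We then show that three pairwise linearly separable classes can have $d=\infty$. So the whirlwind cannot be removed by subexponentially many features.

For two categories, $D(n)$ is essentially a sign-rank, and the intersection of two halfspaces has been studied at length. Minsky and Papert [11] showed that it needs polynomials of unbounded degree, and Sherstov [13] obtained the optimal degree on the Boolean cube. Bun, Mande and Thaler [5] proved a quasipolynomial sign-rank bound. The closest work is that of Bun and Juvekar [4], who proved that the class of matrices of quasipolynomial sign-rank is not closed under intersection. We do not claim this two-category phenomenon as new.

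These results do not apply to the whirlwind. There every pair of classes is linearly separable, and a maximum of three affine functions forms intersections of halfspaces at no cost. For several categories, Daniely, Sabato and Shalev-Shwartz [6] compared the three kinds of separation. They showed that about $nk$ features, up to logarithms, are needed for Smith's kind to include the piecewise-linear kind. We know of no earlier superlinear bound for the whirlwind, and of no general determination of the exponent in (1). Thresholds of order $n^d$ are known for least-squares approximation by random features [8]. Separation constrains only the order of the scores and requires a different argument.

Our proofs start from Forster's normalization [7] and combine it with a dual certificate of high degree, as Razborov and Sherstov did [12]. That method needs a certificate spread over almost all inputs, whereas our classes may leave much of the space unlabeled. We therefore use a moment-matching function to move averages into a single ball inside one class. A related estimate, which controls a polynomial by its integral over a fixed region, is used in [4]. A projection onto polynomials of low degree then gives the exact exponent.

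Section 2 defines $D(n)$ and $d$, gives the upper bound in Theorem 2.1, and proves (1) in Theorems 2.2 and 2.3. Section 3 computes the degree for three problems, including the whirlwind.

We use the following notation. The Euclidean norm is $|\cdot|$, the indicator of a set $B$ is $1_B$, and logarithms are natural. For an $N\times N$ matrix $A$, $\langle A\rangle$ is the mean of its entries and $\|A\|_N$ is its spectral norm divided by $N$. Products inside $\langle\cdot\rangle$ are entrywise. Since the trace norm is at most the Frobenius norm times the square root of the rank,

$$|\langle AG\rangle|\le(\operatorname{rank}A)^{1/2}\,\langle A^2\rangle^{1/2}\,\|G\|_N. \tag{2}$$

If $G$ is a square-integrable function of two independent random variables, $\|G\|$ is the $L^2$ operator norm of the integral operator with kernel $G$.

## 2 Multicategory Separation in a Feature Space

We first define the two quantities to be compared.

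**Definition 2.1 (Feature Dimension)** *A pattern consists of $k\ge2$ disjoint nonempty open sets $\mathcal C^1,\dots,\mathcal C^k$ in $R^m$. Its feature dimension $D(n)$ is the least $D$ with the following property. For every finite $X\subset R^n$ there is a map $\Phi:X\to R^D$ such that, for all $W\in R^{m\times n}$ and $b\in R^m$, there are $w^i\in R^D$ and $\gamma^i\in R$ satisfying*

$$\Phi(x)\cdot w^i-\gamma^i>\Phi(x)\cdot w^j-\gamma^j\qquad\text{whenever } x\in X,\ Wx+b\in\mathcal C^i,\ j\ne i. \tag{3}$$

*If there is no such $D$, then $D(n)=\infty$.*

**Definition 2.2 (Degree of a Pattern)** *Let $S\subset\{1,\dots,k\}$ have at least two elements. A weak separator for $S$ is a family of polynomials $q_i$, $i\in S$, on $R^m$, not all equal, with*

$$q_i\ge q_j\ \text{ on }\mathcal C^i,\qquad i,j\in S. \tag{4}$$

*The degree $d$ of the pattern is the least integer such that every such $S$ has a weak separator of degree at most $d$. If there is no such integer, then $d=\infty$.*

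Constants that satisfy (4) are equal, so $d\ge1$. The upper bound is elementary.

**Theorem 2.1 (Separation by Monomials)** *If $d<\infty$, there is a nonzero polynomial on $R^m$, with zero set $Z$, such that the pattern $\mathcal C^1\setminus Z,\dots,\mathcal C^k\setminus Z$ has degree $d$ and feature dimension at most $\binom{n+d}{d}-1$. The nonconstant monomials of degree at most $d$ serve as features.*

**Proof.** Choose a weak separator of degree at most $d$ for each $S$. Let $Z$ be the zero set of the product of all nonzero differences $q_i-q_j$ that occur in them. The set $\mathcal C^i\setminus Z$ is open and dense in $\mathcal C^i$, so deleting $Z$ does not affect (4).

Fix finite subsets of the sets $\mathcal C^i\setminus Z$. We show by induction on the size of $S$ that those indexed by $S$ are strictly separated by polynomials of degree at most $d$. A single index needs no separation. Otherwise, group the indices in $S$ according to their polynomial $q_i$. There are at least two groups, and between different groups (4) is strict off $Z$. By induction each group has a strict separator of its own. Adding a small positive multiple of it to the $q_i$ of that group makes all the inequalities strict.

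Finally, a polynomial of degree at most $d$ in $Wx+b$ is one of degree at most $d$ in $x$. $\square$

**Remark 2.1** *If $W$ has rank $m$, the points $x$ with $Wx+b\in Z$ form a null set. The lower bounds below apply to every pattern, so they hold both before and after $Z$ is deleted.*

The lower bounds rest on three lemmas. The first is a polynomial counterpart of the dual characterization in [2, Theorem 2.1]. For $s\le k$, call $p\in R^s$ *consistent* with $z\in R^m$ if $p_1=0$ and if $z\in\mathcal C^i$ with $i\le s$ implies $p_i=\max_j p_j$. Multiplying $p$ by a nonnegative number preserves consistency.

**Lemma 2.1 (Dual Certificate)** *Let $t$ be an integer with $1\le t\le d$. After renumbering the classes, there are an $s\ge2$, a closed ball $B\subset\mathcal C^1$, and bounded measurable functions $\psi_1,\dots,\psi_s$ of compact support such that*

$$\int\psi_i(z)\,q(z)\,dz=0\qquad\text{for every polynomial } q\text{ of degree less than } t, \tag{5}$$

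$$\sum_{i=1}^s\psi_i(z)\,p_i\ \ge\ 1_B(z)\,|p|\qquad\text{whenever } p\text{ is consistent with } z. \tag{6}$$

**Proof.** Some set of indices, say $\{1,\dots,s\}$, has no weak separator of degree less than $t$. Consider the space of $s$-tuples of polynomials of degree less than $t$, modulo the tuples whose members are all equal. For $i\ne j$ and each closed ball $B'\subset\mathcal C^i$, the integral $\int_{B'}(q_i-q_j)$ is a linear functional on this space.

A tuple on which all these functionals are nonnegative satisfies (4), and hence is zero in the quotient. The convex cone generated by the functionals therefore lies in no closed halfspace through the origin. Since the dimension is finite, this cone is the whole dual space.

Fix a closed ball $B\subset\mathcal C^1$, and write $-\sum_{j\ne1}\int_B(q_1-q_j)$ as a finite nonnegative combination of the functionals. This gives bounded functions $u_{ij}\ge0$, compactly supported in $\mathcal C^i$, with $u_{1j}\ge1_B$ and

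$$\sum_{i\ne j}\int u_{ij}\,(q_i-q_j)=0$$

for all tuples. Put $\psi_i=\sum_{j\ne i}(u_{ij}-u_{ji})$. Then (5) holds. Moreover,

$$\sum_i\psi_i(z)p_i=\sum_{i\ne j}u_{ij}(z)(p_i-p_j).$$

For consistent $p$ every term on the right is nonnegative. If $z\in B$, the terms with $i=1$ add up to at least $\sum_j|p_j|\ge|p|$. $\square$

The monomials are linearly independent on $B$. Hence, for each integer $J$, there are bounded functions $\chi_\alpha$, vanishing off $B$ and indexed by the multi-indices of order $|\alpha|<J$, such that

$$\int\chi_\alpha(z)\,z^\beta\,dz=\delta_{\alpha\beta},\qquad|\alpha|,|\beta|<J. \tag{7}$$

We shall draw $N$ random matrices $W$ and $N$ random points $x$, all independently. A function of $(W,x)$ then becomes an $N\times N$ matrix, with a row for each $W$ and a column for each $x$.

**Lemma 2.2 (Sampling)** *Fix finitely many square-integrable kernels $G(W,x)$, a finite-dimensional space $\mathcal P$ of bounded random variables $f(x)$, and numbers $\delta>0$ and $\ell\ge2$. With probability tending to one as $N\to\infty$, each kernel satisfies $\|G\|_N\le\|G\|+\delta$, and the sample $L^2$ and $L^\ell$ norms of every $f\in\mathcal P$ are within a factor two of the true ones.*

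**Proof.** Given $\eta>0$, truncate the singular value expansion of $G$ so that the remainder has mean square below $\eta\delta^2/4$. The norm $\|\cdot\|_N$ of the remainder is at most its sample root mean square. By Markov's inequality this is below $\delta/2$ with probability at least $1-\eta$.

For the truncated part, the Gram matrices of the sampled singular functions tend to the identity by the law of large numbers. Its norm $\|\cdot\|_N$ therefore tends to a limit of at most $\|G\|$.

The last assertion follows from the law of large numbers applied to a fine finite net of the unit sphere of $\mathcal P$. $\square$

We also need Forster's theorem [7], which states the following. *Let $N\ge r$ vectors $\phi\in R^r$ be given, any $r$ of them linearly independent. Then there is an invertible matrix $M$ such that the unit vectors $\tilde\phi=M\phi/|M\phi|$ have mean outer product $\tilde\phi\tilde\phi^{T}$ equal to $I/r$.*

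**Lemma 2.3 (Normalized Scores)** *Suppose that $r=D(n)+1$ is finite and $2\le s\le k$. Let $N\ge r$ matrices $W$ and $N$ distinct points $x$ be given. Then there are $N\times N$ matrices $p_1,\dots,p_s$ of rank at most $r$ such that, at each entry, the vector $p=(p_1,\dots,p_s)$ is consistent with $Wx$. In addition, the matrix $|p|^2=\sum_i p_i^2$ has rank at most $r^2$, entries at most $r$, and mean one in every row.*

**Proof.** Apply Definition 2.1 to the $N$ points with $b=0$, and put $\phi(x)=(\Phi(x),1)$. Subtract the first score from all the scores. The first $s$ scores then have the form $v_i(W)\cdot\phi(x)$, with $v_1=0$.

The inequalities (3) are strict and finite in number. We may therefore perturb the vectors $\phi(x)$ so that any $r$ of them are independent, and perturb $(v_2(W),\dots,v_s(W))$ so that it is nonzero. Replace $\phi$ by $\tilde\phi$ and $v_i$ by $M^{-T}v_i$, and scale each row so that $\sum_i|v_i(W)|^2=r$. These replacements multiply each vector of scores by a positive number.

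Put $p_i=v_i\cdot\tilde\phi$. Then $|p|^2\le r$, and the row mean of $|p|^2$ is $\sum_i|v_i|^2/r=1$. Also, $|p|^2$ is the inner product of the $r\times r$ matrices $\sum_i v_iv_i^{T}$ and $\tilde\phi\tilde\phi^{T}$, so its rank is at most $r^2$. $\square$

We can now show that no choice of features improves the exponent in Theorem 2.1.

**Theorem 2.2 (Optimality of the Exponent)** *For every pattern of finite degree $d$ there is a $c>0$ such that $D(n)\ge c\,(n/\log n)^d$ for all sufficiently large $n$.*

**Proof.** We may assume that $r=D(n)+1\le n^d$. Take $s$, $B$ and $\psi_i$ from Lemma 2.1 with $t=d$, and take $\chi_\alpha$ from (7) with $J=20d$. The positive constants $c$ and $C$ below depend only on the pattern, and $o(1)$ refers to $n\to\infty$.

*Step 1: An operator bound.* Let $x$ be uniform on the unit sphere of $R^n$. Let $W$ be $\sqrt n$ times the first $m$ rows of a uniformly random orthogonal matrix. Then $z=Wx$ has a density $\omega$ proportional to $(1-|z|^2/n)^{(n-m-2)/2}$ on the ball $|z|<\sqrt n$. As $n\to\infty$, this density tends to the standard normal density uniformly on compact sets, and each of its moments stays bounded.

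Let $t\le J$, and let $G\in L^2(\omega)$ be orthogonal to the polynomials of degree less than $t$. We claim that

$$\|G(Wx)\|\le C\,n^{-t/2}\,\|G\|_{L^2(\omega)}. \tag{8}$$

Fix $W$. The conditional mean, given $Wx$, of a polynomial in $x$ is its average over the orthogonal maps that fix the rows of $W$. On the sphere this average is a polynomial in $Wx$ of no larger degree. Hence the operator $(Tf)(W)=E_x[G(Wx)f(x)]$ annihilates the space $H_j$ of spherical harmonics of degree $j$ for each $j<t$.

The operator $T^*T$ commutes with the orthogonal group, so it acts on each $H_j$ as a scalar $\lambda_j\ge0$. Its trace is

$$\sum_j\lambda_j\dim H_j=\|G\|^2_{L^2(\omega)}.$$

For $j\ge t$ we have $\dim H_j\ge\binom{n+t-2}{t}\ge c\,n^t$. This proves (8).

*Step 2: Choice of the sample.* Let $\mu_\alpha$ be the moments of $\omega$, and put

$$\Psi_i=\psi_i/\omega,\qquad\chi=\sum_{|\alpha|<J}\mu_\alpha\chi_\alpha/\omega.$$

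For large $n$ these functions are bounded by $C$, and $\chi$ vanishes off $B$. In $L^2(\omega)$, $\Psi_i$ is orthogonal to the polynomials of degree less than $d$, and $\chi-1$ is orthogonal to those of degree less than $J$.

Take the orthogonal decomposition $\Psi_i=\sum_{t=d}^J\Psi_{it}$ in which $\Psi_{it}$ is orthogonal to the polynomials of degree less than $t$ and, for $t<J$, is itself a polynomial of degree at most $t$.

A spherical harmonic $f$ of degree $j$ satisfies $\|f\|_\ell\le(\ell-1)^{j/2}\|f\|_2$ for $\ell\ge2$ [1]. Put $\ell=\log n$. By (8) and Lemma 2.2, there is a sample with $N\ge r$ and distinct points such that

$$\|\Psi_{it}\|_N\le Cn^{-t/2},\qquad\|\chi-1\|_N\le Cn^{-10d}, \tag{9}$$

and such that, in the sample norms,

$$\|f\|_\ell\le C\,\ell^{t/2}\|f\|_2\qquad\text{for all polynomials } f(x)\text{ of degree at most } t<J. \tag{10}$$

Let $A$ be any matrix with $\operatorname{rank}A\le s\,n^{2d}$ and $\langle A^2\rangle^{1/2}\le n^{4d}$. By (2) and (9), $\langle A(\chi-1)\rangle=o(1)$. Since $|\chi|\le C\,1_B$, we obtain

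$$\langle A\rangle\le C\,\langle|A|\,1_B\rangle+o(1). \tag{11}$$

*Step 3: Rescaling the rows.* Take $p$ from Lemma 2.3. Call a row *light* if the mean of $|p|\,1_B$ in that row is below $n^{-d}$. Let $A$ equal $|p|^2$ in the light rows and zero elsewhere. Then $\langle A\rangle$ is the fraction of light rows, while $\langle A\,1_B\rangle\le\sqrt r\,n^{-d}=o(1)$. By (11), the fraction of light rows is $o(1)$.

Replace $p$ by zero in the light rows, and divide every other row by its mean of $|p|\,1_B$. Consistency is preserved, and each $p_i$ still has rank at most $r$. We now have

$$|p|\le n^{2d},\qquad\text{each row mean of }|p|\,1_B\text{ is at most }1,\qquad\langle|p|\,1_B\rangle\ge\tfrac12. \tag{12}$$

*Step 4: Projection onto low degrees.* For $d\le t<J$, project each row of $p_i$ orthogonally, in the sample inner product, onto the polynomials in $x$ of degree at most $t$. The resulting matrix $p_i^{(t)}$ has rank at most $r$. Put $\sigma_t^2=\langle|p^{(t)}|^2\rangle$. By (12), $\sigma_t\le n^{2d}$.

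The matrix $A=\sum_i p_i\,p_i^{(t)}$, with entrywise products, has rank at most $sr^2$, root mean square at most $n^{4d}$, and mean $\sigma_t^2$. So (11) gives

$$\sigma_t^2\le C\,\big\langle|p|\,1_B\,|p^{(t)}|\big\rangle+o(1).$$

We apply Hölder's inequality in each row, with exponents $\ell'=\ell/(\ell-1)$ and $\ell$. By (12), the $L^{\ell'}$ norm of $|p|\,1_B$ is at most $n^{2d/\ell}=\exp(2d)$. By (10), the $L^\ell$ norm of $|p^{(t)}|$ is at most $C\ell^{t/2}$ times its $L^2$ norm. Averaging over the rows and using the Cauchy–Schwarz inequality gives $\sigma_t^2\le C\ell^{t/2}\sigma_t+o(1)$. Hence

$$\sigma_t\le C(\log n)^{t/2}. \tag{13}$$

*Step 5: Evaluating the certificate.* By (6) and (12), and since $\omega\le C$ on $B$,

$$\sum_i\langle\Psi_ip_i\rangle\ge c.$$

For $t<J$, each row of $\Psi_{it}$ is a polynomial in $x$ of degree at most $t$. Therefore (2), (9) and (13) give

$$\langle\Psi_{it}\,p_i\rangle=\langle\Psi_{it}\,p_i^{(t)}\rangle\le C\sqrt r\,(\log n/n)^{t/2}.$$

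For the remaining term, $\langle\Psi_{iJ}\,p_i\rangle\le C\sqrt r\,n^{2d}n^{-10d}=o(1)$. Summing over $i$ and over $t\ge d$, we obtain

$$c\le C\sqrt r\,(\log n/n)^{d/2}+o(1),$$

which proves the theorem. $\square$

When the degree is infinite, certificates of every order exist, but we have no control over their size. We remove this difficulty by shrinking the pattern. As its scale tends to zero, the size of the certificate ceases to matter.

**Theorem 2.3 (Exponential Feature Dimension)** *There is an absolute constant $c>0$ such that every pattern in $R^m$ of infinite degree satisfies $D(n)\ge\exp(cn)$ for all $n\ge n_0(m)$.*

**Proof.** Let $n$ be large in terms of $m$, and suppose that $r=D(n)+1\le\exp(n/30000)$. Put $J=\lceil n/4\rceil$, so that $J+m+1\le n/2$. Take $s$, $B$ and $\psi_i$ from Lemma 2.1 with $t=J$, and take $\chi_\alpha$ from (7). Below, $C_m$ depends only on $m$. The constant $K$ may depend on $n$ and on the pattern, but not on the scale $\varepsilon\in(0,1)$ or on the sample.

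*Step 1: An operator bound.* Let $x$ be standard normal in $R^n$, and let $W$ have independent centered normal entries of variance $1/n$. For $\theta\in R^m$, let $T_\theta$ be the operator with kernel $\exp(\mathrm i\,\theta\cdot Wx)$. The kernel of $T_\theta^*T_\theta$ is

$$\exp\big(-|\theta|^2|x-x'|^2/(2n)\big).$$

It is positive and symmetric, and its mean over $x'$ is at most $(1+|\theta|^2/n)^{-n/2}$. By Schur's test, $T_\theta$ has norm at most $(1+|\theta|^2/n)^{-n/4}$.

Take functions $f_1(W)$ and $f_2(x)$ of unit $L^2$ norm, and consider the signed measure on $R^m$ given by $g\mapsto E[f_1f_2\,g(Wx)]$. Its Fourier transform is bounded by the integrable function just found. Fourier inversion shows that, for bounded $g$ of compact support,

$$\|g(Wx)\|\le\int|\hat g(\theta)|\,(1+|\theta|^2/n)^{-n/4}\,d\theta,\qquad \hat g(\theta)=\int g(z)\exp(-\mathrm i\,\theta\cdot z)\,dz.$$

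Suppose that the moments of $g$ of order less than $J$ vanish. Taylor's formula gives $|\hat g(\theta)|\le(|\theta|^J/J!)\int|g(z)|\,|z|^J dz$. Substitute $\theta=\sqrt n\,u$ and use

$$|u|^J(1+|u|^2)^{-n/4}\le(1+|u|^2)^{-(m+1)/2}.$$

This yields

$$\|g(Wx)\|\le C_m\,\frac{n^{(J+m)/2}}{J!}\int|g(z)|\,|z|^J\,dz. \tag{14}$$

*Step 2: Choice of the sample.* By (5) and (14),

$$\|\psi_i(Wx/\varepsilon)\|\le K\varepsilon^{m+J}. \tag{15}$$

Let $U$ be the ball of radius $\sqrt n/30$ about the origin of $R^m$, and put

$$\chi(z)=\sum_{|\alpha|<J}\Big(\int_U y^\alpha\,dy\Big)\,\varepsilon^{-m-|\alpha|}\chi_\alpha(z/\varepsilon).$$

The moments of $\chi-1_U$ of order less than $J$ vanish. Also,

$$|\chi(z)|\le K\varepsilon^{1-m-J}\,1_B(z/\varepsilon),\qquad\int|\chi(z)|\,|z|^J\,dz\le K\varepsilon. \tag{16}$$

Now $J!\ge(J/e)^J$, $J\ge n/4$ and $4e/30<1/e$. So (14) gives

$$\|(\chi-1_U)(Wx)\|\le K\varepsilon+C_m\,n^m\frac{(n/30)^J}{J!}\le K\varepsilon+C_m\,n^m\exp(-n/4).$$

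The vector $Wx$ is distributed as $|x|\xi/\sqrt n$, where $\xi$ is an independent standard normal vector in $R^m$. For large $n$, Gaussian concentration gives

$$\Pr(Wx\notin U)\le\Pr(|x|>2\sqrt n)+\Pr(|\xi|>\sqrt n/60)\le\exp(-n/8000).$$

The kernel $1-1_U(Wx)$ has operator norm at most the square root of this probability. Hence $\|\chi(Wx)-1\|\le2\exp(-n/16000)$ for all sufficiently small $\varepsilon$.

For each such $\varepsilon$, Lemma 2.2 and (15) provide a sample, with $N\ge r$ and distinct points, such that

$$\|\chi-1\|_N\le3\exp(-n/16000),\qquad\|\psi_i(Wx/\varepsilon)\|_N\le K\varepsilon^{m+J}. \tag{17}$$

*Step 3: Evaluating the certificate.* Apply Lemma 2.3 to the matrices $W/\varepsilon$, so that $p$ is consistent with $Wx/\varepsilon$. We have $\langle|p|^2\rangle=1$ and $\langle|p|^4\rangle\le r$. By (2) and (17),

$$\big|\langle|p|^2(\chi-1)\rangle\big|\le3r^{3/2}\exp(-n/16000)\le\tfrac12$$

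for large $n$. Together with (16) and $|p|\le\sqrt r$, this shows that

$$\tfrac12\le\langle|p|^2\chi\rangle\le K\sqrt r\,\varepsilon^{1-m-J}\,\big\langle|p|\,1_B(Wx/\varepsilon)\big\rangle.$$

On the other hand, (6), (2) and (17) give

$$\big\langle|p|\,1_B(Wx/\varepsilon)\big\rangle\le\sum_i\big\langle\psi_i(Wx/\varepsilon)\,p_i\big\rangle\le sK\sqrt r\,\varepsilon^{m+J}.$$

Thus $\tfrac12\le sK^2r\varepsilon$ for all sufficiently small $\varepsilon$, which is impossible. Hence $D(n)+1>\exp(n/30000)$. $\square$

**Remark 2.2** *After the deletion in Theorem 2.1, the feature dimension of a pattern is either $n^{d+o(1)}$ for an integer $d$ or at least exponential in $n$. No intermediate rate occurs.*

## 3 Results for Three Patterns

The theorems of Section 2 reduce a question about arbitrary features in $R^n$ to one about polynomials in $m$ variables. Table 1 lists the outcome for three patterns.

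| Pattern | Classes $k$ | Variables | Degree $d$ | Feature dimension for large $n$ |
|---|---|---|---|---|
| Parity of halfspaces | 2 | $m$ | $m$ | between $c(n/\log n)^m$ and $\binom{n+m}{m}-1$ |
| One class against the rest | 2 | 2 | $\infty$ | at least $\exp(cn)$ |
| Whirlwind | 3 | 3 | $\infty$ | at least $\exp(cn)$ |

Table 1: Number of label-independent features needed for exact separation of all finite samples.

The parity pattern has the two classes $z_1\cdots z_m>0$ and $z_1\cdots z_m<0$. The product $z_1\cdots z_m$ separates them strictly, so nothing needs to be deleted. For any weak separator, $q_1-q_2$ vanishes on every coordinate hyperplane and is therefore divisible by this product. Hence $d=m$, and every finite degree occurs.

The other two patterns use an observation that goes back to Minsky and Papert [11].

**Lemma 3.1 (Quadrant Lemma)** *A polynomial in two variables that is nonnegative on three of the open quadrants and nonpositive on the fourth is zero.*

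**Proof.** Consider, more generally, polynomials that have a prescribed weak sign on each quadrant, where the product of the four signs is negative. Suppose that a nonzero one exists, and take one of least degree. The prescribed signs differ across some half-axis. The polynomial vanishes there and so is divisible by one of the variables. Dividing by that variable reverses two of the signs and lowers the degree, which is a contradiction. $\square$

Consider the three regions of $R^2$ on which $0$, $-z_1$ and $-z_2$, respectively, is strictly the largest of these three functions. They are piecewise-linear separable by construction. The first region is a quadrant. By Lemma 3.1, the pattern formed by this region and the union of the other two has infinite degree. Thus Smith's method needs exponentially many features to match the single linear program of [2] on three classes.

Finally, we write the points of $R^3$ as $(u,v,w)$ and define the *whirlwind pattern* by

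$$\mathcal C^1=\{u>0,\ w<0\},\qquad\mathcal C^2=\{v>0,\ u<0\},\qquad\mathcal C^3=\{w>0,\ v<0\}. \tag{18}$$

Each pair of these sets is separated by a coordinate. Conversely, any three pairwise linearly separable finite sets are mapped into (18) by their three separating affine functions, suitably signed. The feature dimension of (18) is therefore exactly the number of features needed to make all pairwise separable triples piecewise-linear separable.

**Theorem 3.1 (Degree of the Whirlwind)** *The three classes (18) have no weak separator of any degree.*

**Proof.** Given a weak separator, put $f=q_1-q_2$, $g=q_2-q_3$ and $h=q_3-q_1$. These polynomials are not all zero, their sum is zero, and

$$f\ge0\ge h\ \text{ on }\mathcal C^1,\qquad g\ge0\ge f\ \text{ on }\mathcal C^2,\qquad h\ge0\ge g\ \text{ on }\mathcal C^3. \tag{19}$$

Choose a triple with these properties whose largest degree is as small as possible. The inequalities (19) extend to the closures of the classes. They are invariant under simultaneous cyclic permutation of $(u,v,w)$ and $(f,g,h)$.

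Restrict to the plane $u=0$. Its quadrant $v>0$, $w<0$ lies in the closures of both $\mathcal C^1$ and $\mathcal C^2$. So $f$ vanishes on this quadrant, and hence on the whole plane. On the plane we therefore have $g=-h$. By (19), $g\ge0$ where $w<0$ or $v>0$, and $g\le0$ where $v<0$ and $w>0$. Lemma 3.1 shows that $g$ and $h$ also vanish on the plane. Thus $u$ divides $f$, $g$ and $h$. By symmetry,

$$(f,g,h)=uvw\,(f_1,g_1,h_1).$$

On $\mathcal C^3$ we have $vw<0$, so (19) gives $uh_1\le0\le ug_1$. The variable $u$ is unrestricted in $\mathcal C^3$. Hence $g_1$ and $h_1$ vanish on the quadrant $u=0$, $v<0$, $w>0$, and therefore on the plane $u=0$. So does $f_1=-g_1-h_1$.

By symmetry, $(uvw)^2$ divides $f$, $g$ and $h$. The three quotients are not all zero, sum to zero, satisfy (19) by continuity, and have smaller degree. This contradicts our choice. $\square$

Theorems 2.3 and 3.1 together give the following result.

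**Theorem 3.2 (Pairwise versus Piecewise-linear Separation)** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, some finite set $X\subset R^n$ has the following property. For every map $\Phi:X\to R^D$ with $D<\exp(cn)$, there are three pairwise linearly separable subsets of $X$ whose images under $\Phi$ are not piecewise-linear separable.*

**Remark 3.1** *This statement implies the exponential bound in the second row of Table 1. Indeed, each class in (18) is a quadrant in two of the variables, and sets that are each linearly separable from the rest are piecewise-linear separable.*

**Remark 3.2** *The obstruction is specific to using one affine score per class. A tree of depth two separates (18) in the original coordinates: test $u$, and then test $w$ if $u\ge0$ and $v$ if $u<0$. A tree of linear splits, as used in [2], can therefore be exponentially more economical than any fixed set of features.*

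Our lower bounds concern exact separation. They place no limit on the size of the sample, assume no margin between the classes, and do not cover features learned from the labels. We leave open whether the logarithmic factor in Theorem 2.2 is needed, and whether $D(n)$ is finite for the whirlwind. The corresponding finiteness question for intersections of halfspaces is discussed in [9].
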